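# Agreement of the Quantile LASSO Change-points across Quantile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a piece-wise constant location model all quantiles jump at the same places. The quantile LASSO is fitted separately at each level, and each fit reports false change-points besides the true ones. We ask whether different levels report the same false change-points, and we answer up to constant factors. Let $N$ be the smaller of the squared penalty and the distance from a given location to the nearest true change. If the segments are long enough, one level reports this location with probability of order $1/N$. Two levels $\tau_1<\tau_2$ both report it with probability of order $N^{-p}$, where
$$p=\frac{\pi}{\arccos(-\gamma)},\qquad \gamma=\sqrt{\frac{\tau_1(1-\tau_2)}{\tau_2(1-\tau_1)}},$$
and an analogous exponent governs any finite number of levels. At least one level in a fixed interval reports it with probability of order $(\log N)^2/N$. With the standard tuning, one fit therefore has on average order $\log n$ change-points, two fits share a bounded number, and the whole quantile process has order $\log^3 n$. Agreement of two levels also gives a consistent estimator of the number of change-points, with localization error $O_{\mathbb P}(1)$. No moment conditions are needed.

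*Keywords:* quantile LASSO; change-points; false detections; quantile process; random walks in cones; consistency.

## 1 Introduction

Total variation penalties estimate a piece-wise constant signal and its change-points in one convex minimization. Their well-known weakness is that they report too many jumps. For the least squares loss, Harchaoui and Lévy-Leduc [11] gave conditions under which every true change-point has an estimated one nearby. Rojas and Wahlberg [18] showed that the converse fails for staircase signals: between two jumps of the same sign, false change-points appear at distance of order $n$ from the true ones. Lin et al. [13] remove such points by thresholding a local filter of the fit. For sub-Gaussian errors and fixed jumps, they obtain any localization rate of larger order than $\log n\,\log\log n$.

Ciuperca and Maciak [4] studied change-point detection with the check loss in place of the squared loss, and they treated an adaptive version in [5]. Their quantile LASSO tolerates heavy tails and can be fitted at any level. Their simulations use seven levels, while their theorems concern one level at a time. The same is true of the risk bounds in [15, 21]. Ghoshal and Chatterjee [9] recently described the fitted values exactly and proved that fits at different levels do not cross. Limit laws for the fitted values under least squares are derived in [10]. Multiscale quantile segmentation [12, 14] controls false detections with a different estimator. To our knowledge, the joint behavior of the quantile LASSO jump sets at several levels has not been studied.

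The question arises as soon as several fitted quantiles are plotted together. Should a jump seen in both quartiles be trusted more than a jump seen in one? The two fits use the same observations, so they might repeat each other's errors. Conversely, how many different jumps will be found by looking through all levels?

The main contribution of this paper is the exact order of both effects. Requiring agreement changes the power in the probability of a false detection, and the new power varies continuously with the levels. On pure noise, one level needs a penalty of order $n^{1/2}$ to suppress its jumps, whereas the common jumps of the two terciles disappear already at order $n^{1/3}$. Looking through an interval of levels multiplies the probability of a false detection by a squared logarithm. The first result also resolves the staircase problem without refitting and without a threshold on the jump sizes.

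Several ingredients are borrowed. The optimality conditions are those of the quantile taut string [8, 9]. The description of jumps through deep local extrema of a random path follows Neveu and Pitman [17] and Schertzer [19]. The logarithmic count at one level parallels Sparre Andersen's theorem on convex minorants [20]. Our main external tool is the theorem of Denisov and Wachtel on random walks in cones [6, 7]. The second moment argument over levels is modeled on the study of exceptional times of dynamical random sequences [3]. Intersecting LASSO supports was proposed, for bootstrap samples, by Bach [1].

Section 2 sets up the model and defines the exponent. Section 3 states the results, Section 4 evaluates the exponent at common levels, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Notations

We observe
$$Y_t=u_t^*+\varepsilon_t,\qquad u_t^*=\mu_k^*\ \text{ for }\ t^*_{k-1}\le t<t_k^*,\quad k=1,\dots,K^*+1,$$
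where $1=t_0^*<\dots<t^*_{K^*+1}=n+1$ and $\mu_k^*\ne\mu^*_{k+1}$. The case $K^*=0$ is allowed. Let $I^*_{\min}$ be the length of the shortest segment.

For $\tau\in(0,1)$ and a penalty $\Lambda=n\lambda_n>0$, the quantile LASSO estimator is
$$\widehat u^{\,\tau}\in\operatorname*{arg\,min}_{u\in\mathbb R^n}\Big(\sum_{i=1}^n\rho_\tau(Y_i-u_i)+\Lambda\sum_{i=2}^{n}|u_i-u_{i-1}|\Big),\qquad \rho_\tau(v)=v(\tau-\mathbb 1\{v<0\}).\tag{1}$$
Its set of change-points is $\widehat{\mathcal A}(\tau)=\{t:\widehat u^{\,\tau}_t\ne\widehat u^{\,\tau}_{t-1}\}$. The minimizer need not be unique, and our results hold for every choice. For non-measurable events, upper bounds refer to outer probability and lower bounds to inner probability.

Fix levels $0<\tau_1<\dots<\tau_d<1$ and numbers $0<a<b<1$. We study
$$\widehat{\mathcal A}^{\cap}=\bigcap_{j=1}^d\widehat{\mathcal A}(\tau_j),\qquad \widehat{\mathcal A}^{\cup}=\bigcup_{a\le\tau\le b}\widehat{\mathcal A}(\tau),\qquad \Delta(t)=\max_{j\le d}\operatorname{dist}\big(t,\widehat{\mathcal A}(\tau_j)\big).$$
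The distance to an empty set is infinite. Thus $\Delta(t)\le w$ means that each of the $d$ fits jumps within distance $w$ of $t$. The relevant scale at a location $t$ is
$$N(t)=1\vee\big(r(t)\wedge\lfloor\Lambda^2\rfloor\big),\qquad r(t)=\operatorname{dist}\big(t,\{t_1^*,\dots,t^*_{K^*}\}\big).$$

To define the exponent, let $W$ be a $d$-dimensional Brownian motion with covariance matrix $\Sigma_{ij}=\tau_i\wedge\tau_j-\tau_i\tau_j$. Inequalities between a vector and a number are understood coordinate-wise. There is a number $p=p(\tau_1,\dots,\tau_d)$ such that
$$\mathbb P[W(v)>-1\text{ for all }v\le N]\asymp N^{-p/2},\qquad N\to\infty,\tag{2}$$
see [2]. For $d=1$ we have $p=1$. For $d\ge2$,
$$p=\sqrt{\omega+(d/2-1)^2}-(d/2-1),$$
where $\omega$ is the first Dirichlet eigenvalue of the spherical section of the cone $\Sigma^{-1/2}(0,\infty)^d$. For $d=2$ this cone is a wedge of angle $\arccos(-\gamma)$, with $\gamma$ the correlation of $W_1$ and $W_2$. Hence
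$$p=\frac{\pi}{\arccos(-\gamma)}\in(1,2),\qquad \gamma=\sqrt{\frac{\tau_1(1-\tau_2)}{\tau_2(1-\tau_1)}}.\tag{3}$$
By (2), adding a level cannot decrease $p$. Therefore $p>1$ whenever $d\ge2$.

## 3 Theoretical Results

We use the following assumptions.

- **(A1)** The errors are i.i.d. with distribution function $F$.
- **(A2)** $F$ is continuous and strictly increasing. Moreover, $F$, $K^*$ and $\mu_1^*,\dots,\mu^*_{K^*+1}$ do not depend on $n$.
- **(A3)** $K^*\ge1$, $I^*_{\min}\asymp n$ and $\lambda_n\asymp(n^{-1}\log n)^{1/2}$.

The upper bounds on probabilities need only (A1). Assumption (A3) describes the tuning of [4] with segments of comparable lengths, and none of the three theorems requires it.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the levels or on $[a,b]$. They may depend on $F$ and the $\mu_k^*$ only when (A2) is assumed. A location $t$ is called *regular* if
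$$N(t)\ge N_0\qquad\text{and}\qquad 7\Lambda\sqrt{N(t)}\le\min(I^*_{\min},\,t-1,\,n-t+1),$$
where $N_0$ is a sufficiently large constant of the same kind. The second condition leaves enough observations around $t$ to pay for a jump.

The first theorem concerns the jumps on which all $d$ levels agree.

**Theorem 3.1.** *Let (A1) hold.*

*(i) For every $t\in\{1,\dots,n\}$ and every integer $w\ge1$,*
$$\mathbb P[\Delta(t)\le w]\le C\big(w/N(t)\big)^p .$$

*(ii) If (A2) holds and $t$ is regular, then*
$$c\,N(t)^{-p}\le\mathbb P[t\in\widehat{\mathcal A}^\cap]\le C\,N(t)^{-p}.$$

*(iii) If $K^*=0$, $F$ is continuous and $N_0\le\lfloor\Lambda^2\rfloor\le n/3$, then*
$$1-\exp(-c\,n\Lambda^{-2p})\le\mathbb P[\widehat{\mathcal A}^\cap\neq\emptyset]\le C\,n\Lambda^{-2p}.$$

By (iii), the critical penalty for common false change-points is of order $n^{1/(2p)}$. Part (i) does not involve the signs or sizes of the true jumps, so it also applies inside a staircase.

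**Remark 3.1.** If the odds ratios of consecutive levels tend to infinity, the correlations of $W$ tend to zero. The cone then approaches an orthant and $p\to d$. Thus the critical power $1/(2p)$ can be made arbitrarily small.

This requires extreme levels. Let $\pi_0>0$ be the probability that a Kiefer process exceeds $-1$ on $[0,3]\times[a,b]$ and exceeds $1$ on $\{3\}\times[a,b]$. For levels in $[a,b]$, scaling and independence of increments show that the probability in (2) is at least $\pi_0^m$ at $N=4^m-1$. Hence $p\le\log_2(1/\pi_0)$, however many levels in $[a,b]$ are used.

The second theorem concerns the jumps reported by at least one level.

**Theorem 3.2.** *Under (A1), for every $t$,*
$$\mathbb P[t\in\widehat{\mathcal A}^\cup]\le C\,\frac{\log^2(2N(t))}{N(t)}.$$
*If (A2) also holds and $t$ is regular, then the reverse inequality holds with $c$ in place of $C$.*

Under (A3), for large $n$, we have $N(t)=1\vee r(t)$. Each value of $r(t)$ occurs at most $2K^*$ times, and the locations $t_1^*-r$ with $N_0\le r\le\sqrt n$ are regular. Summing over $t$ gives the following.

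**Corollary 3.1.** *Under (A1)–(A3), for fixed $\tau$ and $d\ge2$, as $n\to\infty$,*
$$\mathbb E|\widehat{\mathcal A}^\cap|\asymp1,\qquad \mathbb E|\widehat{\mathcal A}(\tau)|\asymp\log n,\qquad \mathbb E|\widehat{\mathcal A}^\cup|\asymp\log^3n .$$

**Remark 3.2.** It is stated in [4] that $|\widehat{\mathcal A}(\tau)|\le CK^*$ with probability tending to one. We do not use this statement, and it fails under (A1)–(A3). To see this, suppose that the jump at $t_1^*$ is upward, fix $m$, and take $y<y'$ strictly between the $\tau$-quantiles of the first two segments. With probability bounded away from zero, the following three independent events occur:

- $y<Y_{t_1^*}<\dots<Y_{t_1^*+m-1}<y'$;
- the walk $L$ of (5) at $(t_1^*,y)$, which has positive drift, stays positive until it exceeds $2\Lambda$;
- the same holds for the walk $R$ at $(t_1^*+m,y')$.

Lemma A.1(iii), with threshold $Y_{t-1}$, then gives a jump at each $t=t_1^*+1,\dots,t_1^*+m$.

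Finally, we turn agreement into an estimator. Exact agreement is not guaranteed at a true change-point, so we allow an integer tolerance $w_n$.

1. Compute the $d$ fits and list all $t$ with $\Delta(t)\le w_n$.
2. Split the list wherever consecutive entries differ by more than $2w_n^2$. Let $\widetilde K$ be the number of groups.
3. Let $\widetilde t_k$ be any minimizer of $\Delta$ in the $k$-th group.

**Theorem 3.3.** *Let (A1) and (A2) hold, let $d\ge2$, and suppose that*
$$w_n\to\infty,\qquad \frac{\Lambda+w_n^2}{I^*_{\min}}\to0,\qquad \frac{n\,w_n^{p-1}}{\Lambda^{2p}}\to0.\tag{4}$$
*Then $\mathbb P[\widetilde K=K^*]\to1$ and $\max_{k\le K^*}|\widetilde t_k-t_k^*|=O_{\mathbb P}(1)$.*

For the tuning of [4] and $I^*_{\min}/\sqrt{n\log n}\to\infty$, condition (4) holds with $w_n=\lceil\log n\rceil$ and any two levels. A smaller penalty permits shorter segments. For the terciles, lengths $n^{1/3+\epsilon}$ suffice. The rate $O_{\mathbb P}(1)$ is the classical one for fixed jumps. What is new is that it can be obtained from the jump locations of two quantile LASSO fits alone.

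## 4 Numerical Illustration

Table 1 evaluates formula (3). The entries are computed from the formula, and no simulation is involved.

| Levels | $\gamma$ | $p$ | Critical penalty $n^{1/(2p)}$ |
|---|---|---|---|
| one level | – | $1$ | $n^{1/2}$ |
| $0.50,\ 0.75$ | $1/\sqrt3$ | $1.437$ | $n^{0.348}$ |
| $1/3,\ 2/3$ | $1/2$ | $3/2$ | $n^{1/3}$ |
| $0.25,\ 0.75$ | $1/3$ | $1.644$ | $n^{0.304}$ |
| $0.10,\ 0.90$ | $1/9$ | $1.868$ | $n^{0.268}$ |
| $0.05,\ 0.95$ | $1/19$ | $1.935$ | $n^{0.258}$ |

*Table 1: The agreement exponent and the penalty at which common false change-points disappear on pure noise.*

Two fits to independent samples would give the exponent $2$. The two quartiles of a single sample thus achieve almost two thirds of the gain in the exponent that an independent replication would give.

## 5 Conclusion and Final Remarks

False change-points of the quantile LASSO are very sensitive to the quantile level. This makes the fitted quantile process richer in jumps than any single fit, and it lets two levels screen each other's errors. The upper bounds on false detections use only Lemma A.1(i). They therefore remain valid if each level has its own data-dependent penalty, as long as every penalty is at least $\Lambda$.

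We have determined orders of magnitude, and the constants produced by the proofs are not suitable for finite-sample calibration. Corollary 3.1 concerns expectations. The exact constants and the limit law of $|\widehat{\mathcal A}^\cup|$ remain open.

## A APPENDIX: Proofs

### A.1 Auxiliary lemmas and their proofs

For a location $t$, a level $\tau$ and a threshold $y$, define the right and left walks
$$R_k=\sum_{i=t}^{t+k-1}\big(\tau-\mathbb 1\{Y_i\le y\}\big),\qquad L_k=\sum_{i=t-k}^{t-1}\big(\mathbb 1\{Y_i\le y\}-\tau\big),\tag{5}$$
as long as the indices lie in $\{1,\dots,n\}$. A solution $\widehat u$ of (1) *crosses $y$ at $t$* with sign $+1$ if $\widehat u_{t-1}\le y<\widehat u_t$, and with sign $-1$ if $\widehat u_t\le y<\widehat u_{t-1}$. Every jump crosses some threshold.

**Lemma A.1.** *Let $\widehat u$ be any solution of (1).*

*(i) Suppose that $\widehat u$ crosses $y$ at $t$ with sign $\sigma$. Then each of $\sigma R$ and $\sigma L$ stays nonnegative until either it is at least $2\Lambda$, or the data are exhausted and it is at least $\Lambda$. In particular, both reach $[\Lambda,\infty)$ before becoming negative.*

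*(ii) If $R_m>2\Lambda$ and $L_{m'}>2\Lambda$, then $\widehat u$ crosses $y$ with sign $+1$ at some $t'\in(t-m',t+m)$.*

*(iii) If both walks exceed $2\Lambda$ at some step, and are strictly positive from step 1 until then, then $\widehat u$ jumps at $t$.*

**Proof.** By the Karush–Kuhn–Tucker conditions, there are numbers $g_i\in[\mathbb 1\{Y_i<\widehat u_i\},\mathbb 1\{Y_i\le\widehat u_i\}]$ such that $z_k=\sum_{i\le k}(g_i-\tau)$ satisfies
$$z_0=z_n=0,\qquad|z_k|\le\Lambda,\qquad z_{k-1}=\Lambda\operatorname{sign}(\widehat u_k-\widehat u_{k-1})\ \text{ at every jump }k.$$
Note that $g_i\ge\mathbb 1\{Y_i\le y\}$ if $\widehat u_i>y$, and $g_i\le\mathbb 1\{Y_i\le y\}$ if $\widehat u_i\le y$.

(i) Let $\sigma=1$, and let $m$ be maximal with $\widehat u_t,\dots,\widehat u_{t+m-1}>y$. For $k\le m$,
$$R_k\ge z_{t-1}-z_{t+k-1}=\Lambda-z_{t+k-1}\ge0.$$
At $k=m$, either a downward jump follows and $z_{t+m-1}=-\Lambda$, or $t+m-1=n$ and $z_n=0$. The walk $L$ and the sign $-1$ are treated in the same way.

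(ii) If $\widehat u_i\le y$ throughout $[t,t+m-1]$, then $R_m\le z_{t-1}-z_{t+m-1}\le2\Lambda$. Hence $\widehat u$ exceeds $y$ somewhere in this interval. Likewise, it is at most $y$ somewhere in $[t-m',t-1]$. An upward crossing lies between these two indices.

(iii) Apply (ii) with the first steps $m,m'$ at which the walks exceed $2\Lambda$. Suppose that $t'=t+k$ with $0<k<m$. The left walk from $t'$ starts with the values $R_{k-i}-R_k$, $i=1,\dots,k$. They are all below $2\Lambda$ and the last one is negative, which contradicts (i). The case $t'<t$ is symmetric, so $t'=t$. ∎

For i.i.d. uniform variables $U_i$ on $(0,1)$, put
$$B_k(s)=\sum_{i=1}^k\big(s-\mathbb 1\{U_i\le s\}\big),\qquad \|B_k\|=\sup_{0\le s\le1}|B_k(s)|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P[\|B_m\|>x\sqrt m]\le2e^{-2x^2}$ (see [16]) gives $\mathbb E\exp(\|B_m\|^2/m)\le3$. Since $\|B_k\|$ is a submartingale, Doob's inequality yields
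$$\mathbb P\Big[\max_{k\le m}\|B_k\|>x\sqrt m\Big]\le3e^{-x^2}.\tag{6}$$

The next lemma separates large fluctuations from the initial part of the walks. Let $B^R,B^L$ be built from two independent uniform sequences $U^R,U^L$.

**Lemma A.2.** *Let $N=2^M$, $h_\nu=2^{\nu/8}$ and $\ell_\nu=2^{-\nu}N$. There are a random integer $J\ge0$ and events $H_\nu\supset\{J=\nu\}$, $\nu\ge0$, with the following properties.*

*(i) On $\{J\le\nu\}$, we have $\|B^R_k\|\vee\|B^L_k\|\le10h_\nu\sqrt{k\vee\ell_\nu}$ for all $k\le N$.*

*(ii) $H_\nu$ is independent of $(U^R_i,U_i^L)_{i\le\ell_\nu}$, and $\mathbb P[H_\nu]\le C\exp(-ch_\nu^2)$.*

**Proof.** For $0\le m\le M$, let
$$\xi_m=2^{-m/2}\max_{B\in\{B^R,B^L\}}\ \max_{2^{m-1}<k\le2^m}\|B_k-B_{\lfloor2^{m-1}\rfloor}\|.$$
Let $J$ be the smallest $\nu\ge0$ such that $\xi_m\le2^{\max(\nu,M-m)/8}$ for all $m$.

On $\{J\le\nu\}$, the blocks with $m\le M-\nu$ contribute to $\|B_k\|$ at most
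$$h_\nu\sqrt{\ell_\nu}\sum_{i\ge0}2^{-3i/8}\le5h_\nu\sqrt{\ell_\nu}.$$
The other blocks contribute at most $h_\nu\sum_{2^m\le2k}2^{m/2}\le5h_\nu\sqrt k$. This proves (i).

If $J=\nu\ge1$, the defining condition holds for $\nu$ and fails for $\nu-1$. The two conditions differ only for $m>M-\nu$. We may therefore take
$$H_\nu=\{\xi_m>h_{\nu-1}\text{ for some }m>M-\nu\}.$$
This event does not involve the indices $i\le\ell_\nu$. By (6), its probability is at most $6\nu\exp(-h_{\nu-1}^2)$. Let $H_0$ be the sure event. ∎

We apply this construction around a location $t$. Write $\varepsilon_i=F^{-1}(U_i)$, and extend $(U_i)$ to an i.i.d. sequence indexed by $\mathbb Z$. Put $U_i^R=U_{t+i-1}$ and $U_i^L=U_{t-i}$, and let $N$ be the largest power of two not exceeding $N(t)$. For sample indices $i\in[t-N,t+N-1]$ and $N>1$,
$$\mathbb 1\{Y_i\le y\}=\mathbb 1\{U_i\le s\},\qquad s=F(y-u_t^*).$$

**Lemma A.3.** *Let $\nu\ge32$, $\ell=\ell_\nu\ge1$ and $J\le\nu$. Suppose that a solution at some level $\tau$ crosses $y$ with sign $\sigma$ at $t'$, where $|t'-t|\le\ell$. Then $|s-\tau|\le\ell^{-1/2}$, and the walks $\sigma R,\sigma L$ from $t'$ are defined and nonnegative during their first $2\ell$ steps.*

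**Proof.** Put $h=h_\nu\ge16$, so that $\Lambda\ge\sqrt N=h^4\sqrt\ell$. For $k\le N/2$, each of $R_k-k(\tau-s)$ and $L_k+k(\tau-s)$ is a signed sum of two values of $B^R(s)$ or $B^L(s)$, with indices at most $k+\ell$. By Lemma A.2(i), both are bounded in absolute value by $30h\sqrt{k\vee\ell}$.

If $|s-\tau|>\ell^{-1/2}$, then one of the walks $\sigma R,\sigma L$ is bounded above, for all $k\le N/2$, by
$$30h\sqrt{k\vee\ell}-k/\sqrt\ell.$$
This bound never exceeds $225h^2\sqrt\ell<\Lambda$, and it is negative at $k=N/2$. That contradicts Lemma A.1(i).

Hence $|s-\tau|\le\ell^{-1/2}$. For $k\le2\ell$, both walks are then at most $(43h+2)\sqrt\ell<\Lambda$, and Lemma A.1(i) gives the second claim. ∎

We need two external results. Harris's inequality states that two functions of independent variables, both nondecreasing or both nonincreasing in every coordinate, are nonnegatively correlated. The second result is the following case of [7, Theorem 1, Corollary 2 and Lemma 15(a), arXiv numbering], written after a linear change of coordinates.

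> Let $S$ be a centered random walk in $\mathbb R^d$ with bounded steps and a nonsingular covariance matrix. Let $p'$ be the exponent in (2) for this matrix. For a sufficiently large fixed $x_0$, the exit time $T$ of $(x_0,\dots,x_0)+S$ from $(0,\infty)^d$ satisfies $\mathbb P[T>k]\asymp k^{-p'/2}$. Conditionally on $T>k$, the vector $S_k/\sqrt k$ converges weakly to a law with a positive density on $(0,\infty)^d$.

**Lemma A.4.** *For $\sigma\in\{-1,1\}^d$, let*
$$S_k=\Big(\sigma_j\sum_{i\le k}\big(\tau_j-\mathbb 1\{U_i\le s_j\}\big)\Big)_{j\le d}.$$
*There is $\ell_*$ such that the following holds for all integers $\ell\ge\ell_*$, whenever $\max_j|s_j-\tau_j|\le\ell^{-1/2}$.*

*(i) For $x\ge1$, we have $\mathbb P[S_k\ge-x\text{ for all }k\le\ell]\le C(x^2/\ell)^{p/2}$.*

*(ii) If all signs are equal, then*
$$\mathbb P\big[S_k>0\text{ for }1\le k\le\ell,\ S_\ell\ge(d+2)\sqrt\ell\,\big]\ge c\,\ell^{-p/2}.$$
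*For $d=1$, this bound is uniform over $\tau_1$ in a compact subset of $(0,1)$.*

**Proof.** *Step 1: the centered case $s_j=\tau_j$.* Let $p_\sigma$ be the exponent of $S$, and let $T$ be as above. All entries of $\Sigma$ are positive, so changing signs can only decrease covariances. Slepian's inequality and (2) give $p_\sigma\ge p$, with equality for equal signs.

For all sufficiently large $m$, we have $\mathbb P[T>m,\ S_m>\sqrt m]\ge cm^{-p_\sigma/2}$. Take such an $m$ with $x^2\le m\le Cx^2$. By the Markov property, for every $\ell\ge1$,
$$cm^{-p_\sigma/2}\,\mathbb P[S_k\ge-x,\ k\le\ell]\le\mathbb P[T>m+\ell]\le C\ell^{-p_\sigma/2}.$$
Since probabilities are at most one and $p_\sigma\ge p$, this proves (i) for all $\ell\ge1$.

If the signs are equal, one possible step has all coordinates strictly positive. A fixed number of such steps takes the walk above $x_0$. Applying the cited theorem afterwards gives, for some constant $A$ and all large $\ell$,
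$$\mathbb P\big[S_k>0\text{ for }1\le k\le\ell,\ (d+2)\sqrt\ell\le S_\ell\le A\sqrt\ell\,\big]\ge c\ell^{-p/2}.\tag{7}$$

*Step 2: uniformity of (7) for $d=1$.* Now let $T=\min\{k\ge1:S_k\le0\}$ and $q_k=\mathbb P[T>k]$. By optional stopping,
$$\mathbb E[S_k;T>k]=\mathbb E[-S_T;T\le k]\in[\tau_1(1-\tau_1),1].$$
By Harris's inequality, the left side is at least $q_k\mathbb E(S_k)_+\ge cq_k\sqrt k$. Thus $q_k\le C/\sqrt k$, and
$$\mathbb E[S_k^2;T>k]\le\mathbb E[T\wedge k]\le C\sqrt k.$$
The Cauchy–Schwarz inequality now gives $q_k\ge c/\sqrt k$. For large $\ell$, Harris's inequality gives $\mathbb P[T>\ell,\ S_\ell\ge3\sqrt\ell]\ge c/\sqrt\ell$. Markov's inequality gives $\mathbb P[T>\ell,\ S_\ell>A\sqrt\ell]\le C/(A^2\sqrt\ell)$. A large $A$ yields (7) with uniform constants.

*Step 3: change of measure.* A step of $S$ takes $d+1$ affinely independent values, which do not depend on $(s_j)$. Their probabilities are the spacings of $0,s_1,\dots,s_d,1$. The log-likelihood ratio of one step $X$ against the centered law is therefore an affine function $\langle\theta,X\rangle-\psi$, with $|\theta|\le C\ell^{-1/2}$. Taking its mean under the centered law shows that $\psi$ is a Kullback–Leibler divergence, so $0\le\psi\le C/\ell$. The likelihood ratio of $\ell$ steps thus lies between the two values
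$$\exp\big(\pm C(1+|S_\ell|/\sqrt\ell)\big).$$
Together with (7), this proves (ii).

For (i), we may assume that $\ell$ is a power of two. Work under the centered law and apply Lemma A.2 with $N=\ell$ and $U^R=U$. On $\{J=\nu\}$, the likelihood ratio is at most $e^{Ch_\nu}$. Keep only the constraints at times $k\le\ell_\nu$, which are independent of $H_\nu$. By Step 1, the probability in (i) is at most
$$C\sum_{\nu\ge0}e^{Ch_\nu-ch_\nu^2}\,(2^\nu x^2/\ell)^{p/2}\le C(x^2/\ell)^{p/2}.\qquad∎$$

The last lemma treats levels at a small distance $\delta$. Its bounds must be uniform in $\delta$, so we argue directly.

**Lemma A.5.** *Fix a compact subinterval of $(0,1)$. There is $\delta_0>0$ such that the following holds uniformly for levels in this subinterval, for $0\le\delta\le\delta_0$, and for integers $\ell\ge1$.*

*(i) If $I$ is a closed interval of levels of length $\delta$ and $\sigma=\pm1$, then*
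$$\mathbb P\Big[\sup_{s\in I}\sigma B_k(s)+k\ell^{-1/2}\ge0\text{ for all }k\le\ell\Big]\le C\ell^{-1/2+C\sqrt\delta}.$$

*(ii) We have*
$$\mathbb P\big[B_k(\tau)\wedge B_k(\tau+\delta)>0\text{ for }1\le k\le\ell\big]\le C\ell^{-1/2-c\sqrt\delta}.$$

**Proof.** (i) Let $M_k$ be the expression inside the probability. It is a submartingale whose steps are at least $-1$. Put
$$T=\min\{k:M_k<0\},\qquad q_k=\mathbb P[T>k],\qquad\beta_k=1+\mathbb EM_{T\wedge k}.$$
All the $M_k$ are monotone, in the same direction, in each $U_i$. By Harris's inequality,
$$\beta_k\ge\mathbb E[M_k;T>k]\ge q_k\mathbb E(M_k)_+\ge cq_k\sqrt k.$$

The increments of $B_k$ over $I$ have the law of $(B_k(v))_{v\le\delta}$, and $B_k(v)/(1-v)$ is a martingale in $v$. Doob's inequality therefore gives $\mathbb EM_k\le C\sqrt{\delta k}+k\ell^{-1/2}$.

Next, $M_{k+i}-M_k\le M_i'$, where $M'$ is the copy of $M$ built from $U_{k+1},U_{k+2},\dots$ Optional stopping for $M'$ gives
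$$\beta_{2k}-\beta_k\le q_k\mathbb EM_k\le C\big(\sqrt\delta+\sqrt{k/\ell}\,\big)\beta_k.$$
Iterating from $\beta_1\le3$, we get $\beta_k\le C\ell^{C\sqrt\delta}$ for all powers of two $k\le\ell$. Take the largest such $k$ and use $q_\ell\le q_k\le C\beta_k/\sqrt k$.

(ii) The case $\delta=0$ follows from (i), so let $\delta>0$. Put
$$D_k=B_k(\tau+\delta)-B_k(\tau),\qquad m_k=B_k(\tau)\wedge B_k(\tau+\delta).$$
Then $m_k+|D_k|/2$ is a martingale. Define
$$T=\min\{k\ge1:m_k\le0\},\qquad q_k=\mathbb P[T>k],$$
$$\alpha_k=\mathbb E[m_k;T>k],\qquad e_k=\tfrac12\mathbb E\big[|D_{T\wedge2k}|-|D_k|;T>k\big].$$
Below, $k$ runs over powers of two. Harris's inequality gives $\alpha_k\ge q_k\mathbb E(m_k)_+\ge cq_k\sqrt k$. Since $-1\le m_T\le0$, optional stopping gives
$$\alpha_k-e_k\le\alpha_{2k}\le\alpha_k-e_k+q_k.\tag{8}$$

*Step 1: moments conditional on survival.* The steps of $D$ have variance at most $\delta$, so
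$$0\le e_k\le\sqrt{\delta k}\,q_k\le C\sqrt\delta\,\alpha_k.$$
For small $\delta_0$, (8) then implies $\alpha_{2k}\ge2^{-1/4}\alpha_k$. Also $\alpha_1\ge c$. Summing over powers of two $i\le k$, we obtain
$$\mathbb E[T\wedge k]\le1+\sum_i iq_i\le1+C\sum_i\sqrt i\,(k/i)^{1/4}\alpha_k\le C\sqrt k\,\alpha_k.$$
By the Cauchy–Schwarz inequality, $\alpha_k^2\le q_k\mathbb E[B_{T\wedge k}(\tau)^2]\le q_k\mathbb E[T\wedge k]$. Consequently,
$$\alpha_k\asymp q_k\sqrt k,\qquad\mathbb E[D_k^2;T>k]\le\delta\,\mathbb E[T\wedge k]\le C\delta kq_k.\tag{9}$$
For large $k$, Harris's inequality gives $\mathbb P[T>k,\ m_k\ge\sqrt k]\ge cq_k$. By (9) and Markov's inequality, there is a constant $A$ such that
$$\Gamma=\{T>k,\ m_k\ge\sqrt k,\ |D_k|\le A\sqrt{\delta k}\}$$
has probability at least $cq_k$. Decrease $\delta_0$ so that $(A+2)\sqrt{\delta_0}\le1/2$.

*Step 2: a lower bound on $e_k$.* Let $\zeta$ be the sign of $D_k$, with $\zeta=1$ if $D_k=0$. Since $|x|=\zeta x+2(-\zeta x)_+$ and $D$ is a martingale,
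$$e_k=\mathbb E[(-\zeta D_{T\wedge2k})_+;T>k].$$
Denote increments after time $k$ by primes, and consider the event
$$\max_{i\le k}|B'_i(\tau)|<\tfrac12\sqrt k,\qquad\max_{i\le k}|D'_i|<(A+2)\sqrt{\delta k},\qquad-\zeta D'_k>(A+1)\sqrt{\delta k}.\tag{10}$$
On $\Gamma$, it implies $T>2k$ and $-\zeta D_{2k}\ge\sqrt{\delta k}$.

The pair $(B'_i(\tau)/\sqrt k,\ D'_i/\sqrt{\delta k})$ has steps of size $O((\delta k)^{-1/2})$. Its covariance matrix at $i=k$ is bounded and has determinant $\tau(1-\tau-\delta)\ge c$. By Donsker's theorem for triangular arrays, any sequence of parameters with $\delta k\to\infty$ has a subsequence along which this pair converges to a nondegenerate planar Brownian motion. For either value of $\zeta$, (10) describes an open set of paths with positive probability under such a limit. Hence there is $k_0$ such that (10) has conditional probability at least $c$ whenever $\delta k\ge k_0$. For these $k$,
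$$e_k\ge c\sqrt{\delta k}\,q_k\ge c\sqrt\delta\,\alpha_k.$$

For the remaining $k$, we have $\sqrt\delta\le\sqrt{k_0/k}$ and $e_k\ge0$. In both cases, (8) gives
$$\alpha_{2k}\le(1-c\sqrt\delta+Ck^{-1/2})\,\alpha_k.$$
Thus $\alpha_k\le Ck^{-c\sqrt\delta}$. The claim follows from (9) and the monotonicity of $q_k$. ∎

### A.2 Proofs of Theorems

Both upper bounds use the setting of Lemma A.3 and the following observation. Suppose that, for each $\nu\ge32$, we have $E\cap\{J\le\nu\}\subset E_\nu$, where $E_\nu$ depends only on $(U^R_i,U^L_i)_{i\le\ell_\nu}$. Then, by Lemma A.2(ii),
$$\mathbb P[E]\le\mathbb P[E_{32}]+\sum_{\nu>32}\mathbb P[E_\nu]\,\mathbb P[H_\nu]\le C\sum_{\nu\ge32}\exp(-c2^{\nu/4})\,\mathbb P[E_\nu].\tag{11}$$

**Proof of Theorem 3.1.**

*Step 1: part (i).* Let $E=\{\Delta(t)\le w\}$ and $\ell=\ell_\nu$. If $\ell<2(w\vee\ell_*)$, let $E_\nu$ be the sure event. Otherwise put
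$$x=2\sqrt w+2\max_{k\le w}\big(\|B_k^R\|\vee\|B_k^L\|\big).$$
On $E\cap\{J\le\nu\}$, each level $\tau_j$ has a crossing within distance $w$ of $t$, with some sign $\sigma_j$. By Lemma A.3, its transformed threshold satisfies $|s_j-\tau_j|\le\ell^{-1/2}$, and its signed walks are nonnegative for $2\ell$ steps.

The part of the right walk ending at index $t+w-1$ has at most $2w$ steps and absolute value at most $x$. The same holds for the part of the left walk ending at index $t-w$. Hence, for all $j\le d$ and $w<k\le\ell$,
$$\sigma_j\sum_{i=w+1}^k\big(\tau_j-\mathbb 1\{U_i^R\le s_j\}\big)\ge-x,\qquad-\sigma_j\sum_{i=w+1}^k\big(\tau_j-\mathbb 1\{U_i^L\le s_j\}\big)\ge-x.$$
By monotonicity, these inequalities remain true if $s_j$ is replaced by $\tau_j-\sigma_j\ell^{-1/2}$ in the first and by $\tau_j+\sigma_j\ell^{-1/2}$ in the second. Let $E_\nu$ be the event that the modified inequalities hold for some sign vector.

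The two families of sums are independent of each other and of $x$. Lemma A.4(i) and (6) give
$$\mathbb P[E_\nu]\le C\,\mathbb E[(x^2/\ell)^p]\le C(w/\ell)^p=C2^{\nu p}(w/N)^p.$$
The final bound also holds when $E_\nu$ is the sure event. Since $N>N(t)/2$, (11) proves (i). Taking $w=1$ gives the upper bound in (ii).

*Step 2: the lower bound far from true changes.* From now on, put $N=N(t)$. Suppose first that $N=\lfloor\Lambda^2\rfloor$. For each level, use the threshold $y(\tau_j)=u^*_t+F^{-1}(\tau_j)$. Let $G_t$ be the event that all $2d$ walks from $t$ are strictly positive for $N$ steps and exceed $2\Lambda$ at step $N$.

Since $(d+2)\sqrt N>2\Lambda$, Lemma A.4(ii) and the independence of the two sides give $\mathbb P[G_t]\ge cN^{-p}$. By Lemma A.1(iii), $G_t$ implies $t\in\widehat{\mathcal A}^\cap$. This step uses only the continuity of $F$ and the presence of $N$ identically distributed observations on each side of $t$.

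*Step 3: the lower bound near a true change.* Suppose now that $N=r(t)<\lfloor\Lambda^2\rfloor$. We may reverse time. We may also negate the data, which replaces $\tau$ by $1-\tau$ and preserves $p$. So assume that $t=t_k^*-N$ and $\mu^*_{k+1}>\mu_k^*$. Put
$$\eta=N^{-1/2},\qquad y(\tau)=\mu_k^*+F^{-1}(\tau+\eta),\qquad m=\lceil4\Lambda\sqrt N\rceil.$$
By Lemma A.4(ii), with probability at least $cN^{-p}$, all $2d$ walks are strictly positive for $N$ steps and are at least $(d+2)\sqrt N$ at step $N$.

Regularity gives $2N+m\le I^*_{\min}$. Thus the next $m$ steps of each left walk lie in segment $k$ and have mean $\eta$. The next $m$ steps of the right walk at level $\tau$ lie in segment $k+1$ and have mean
$$\tau-F\big(F^{-1}(\tau+\eta)-\mu^*_{k+1}+\mu_k^*\big).$$
By (A2), this is at least $\eta$ when $N_0$ is large, uniformly over $\tau$ in a compact set.

If independent variables $X_l$ take values in intervals of length one and have means at least $\eta$, Hoeffding's lemma makes $\exp(-4\eta\sum_{l\le i}(X_l-\eta/2))$ a supermartingale. Therefore
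$$\mathbb P\Big[\sum_{l\le i}X_l\le\eta i/2-x\text{ for some }i\Big]\le e^{-4\eta x}.\tag{12}$$
Take $x=(d+2)\sqrt N$. With conditional probability at least $1-2de^{-4(d+2)}\ge1/2$, every walk exceeds $\eta i/2$ at step $N+i$, for all $i\le m$.

In this case, let $G_t$ be the event that all walks are strictly positive for $N+m$ steps and exceed $2\Lambda$ at step $N+m$. We have shown that $\mathbb P[G_t]\ge cN^{-p}$, and Lemma A.1(iii) completes the proof of (ii).

*Step 4: part (iii).* The upper bound follows by summing (i) over $t$. For the lower bound, use the events of Step 2. On $G_t$, the sequence $i\mapsto\sum_{l\le i}(\tau_1-\mathbb 1\{Y_l\le y(\tau_1)\})$ has a strict minimum at $t-1$ among the indices within distance $N$. Hence $G_t$ and $G_{t'}$ are disjoint for $0<|t-t'|\le N$.

In a block of $3N$ observations, the events $G_t$ for the middle $N$ locations depend only on that block. Their union has probability at least $cN^{1-p}$. There are $\lfloor n/(3N)\rfloor\ge n/(6N)$ disjoint blocks, and independence gives (iii). ∎

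**Proof of Theorem 3.2.**

*Step 1: the upper bound.* Return to the setting of Lemma A.3, and let $E=\{t\in\widehat{\mathcal A}^\cup\}$. If $\ell=\ell_\nu$ is below a large constant, let $E_\nu$ be the sure event. Otherwise, divide $[a/2,(1+b)/2]$ into $O(\log^2\ell)$ intervals of length at most $1/\log^2\ell$.

By Lemma A.3, on $E\cap\{J\le\nu\}$ there are such an interval $I$ and a sign $\sigma$ for which
$$\sup_{s\in I}\sigma B^R_k(s)+k\ell^{-1/2}\ge0,\qquad\sup_{s\in I}(-\sigma)B^L_k(s)+k\ell^{-1/2}\ge0\qquad\text{for all }k\le\ell.$$
Call this event $E_\nu$. By Lemma A.5(i) and the independence of the two sides,
$$\mathbb P[E_\nu]\le C(\log\ell)^2\,\ell^{-1+C/\log\ell}\le C2^\nu\,\frac{\log^2(2N)}{N}.$$
The final bound also covers the sure events, and (11) gives the claim.

*Step 2: the lower bound.* Let $t$ be regular and $N=N(t)$. Shrinking $[a,b]$ only decreases the union, so assume that $b-a\le\delta_0$. Let $G(\tau)$ be the event $G_t$ from Step 2 or 3 of the preceding proof, constructed for the single level $\tau$. It implies $t\in\widehat{\mathcal A}(\tau)$. By the uniformity in Lemma A.4(ii), $\mathbb P[G(\tau)]\ge c/N$ for all $\tau\in[a,b]$.

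During the first $N$ steps, with $\eta=0$ or $\eta=N^{-1/2}$ according to the case,
$$R_i\le B_i^R(\tau),\qquad L_i=-B_i^L(\tau+\eta)+i\eta.$$
Apply Lemma A.5(ii) to the right walks at two levels $\tau,\tau'$. Apply Lemma A.5(i), with $\delta=0$, to one of the left walks. This gives
$$\mathbb P[G(\tau)\cap G(\tau')]\le CN^{-1-c\sqrt{|\tau-\tau'|}}.$$
The variable $Z=\int_a^b\mathbb 1_{G(\tau)}\,d\tau$ therefore satisfies
$$\mathbb EZ\ge\frac cN,\qquad\mathbb EZ^2\le\frac CN\int_0^\infty e^{-c\sqrt\delta\log N}\,d\delta\le\frac C{N\log^2N}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P[t\in\widehat{\mathcal A}^\cup]\ge\mathbb P[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c\,\frac{\log^2N}{N}.\qquad∎$$

**Proof of Theorem 3.3.**

*Step 1: the levels do not agree far from true changes.* For integers $w\ge1$ and $Q\ge2w$, with $w\le n$, we claim that
$$\mathbb P[\Delta(t)\le w\text{ for some }t\text{ with }r(t)\ge Q]\le CK^*(w/Q)^{p-1}+Cnw^{p-1}\Lambda^{-2p}.\tag{13}$$
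Such a $t$ is within distance $w$ of a grid point $t'\in(1+w\mathbb Z)\cap[1,n]$. This point satisfies $\Delta(t')\le2w$ and $r(t')\ge Q/2$. By Theorem 3.1(i),
$$\mathbb P[\Delta(t')\le2w]\le Cw^p\big(r(t')^{-p}+\Lambda^{-2p}\big).$$
There are at most $2n/w$ grid points. Since $p>1$, the sum of $r(t')^{-p}$ over those with $r(t')\ge Q/2$ is at most $CK^*Q^{1-p}/w$. This proves (13).

*Step 2: $\Delta(t_k^*)=O_{\mathbb P}(1)$.* Fix a level $\tau$ and assume, by symmetry, that $\mu^*_{k+1}>\mu_k^*$. Take
$$y=F^{-1}(\tau)+(\mu_k^*+\mu^*_{k+1})/2.$$
Within the two adjacent segments, the steps of both walks from $t_k^*$ have means at least some $\kappa>0$. Put $m=\lceil4\Lambda/\kappa\rceil$. Condition (4) implies $\Lambda\to\infty$, and $m\le I^*_{\min}$ for large $n$. Consider three events:

- $R_m>2\Lambda$ and $L_m>2\Lambda$;
- during its first $m$ steps, neither walk falls by $\Lambda$ or more from an earlier value;
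- $R_i>0$ and $L_i>0$ for all $w<i\le m$.

The first has probability tending to one by the law of large numbers. By (12), the second fails with probability at most $2me^{-4\kappa\Lambda}\to0$. By Hoeffding's inequality, the third fails with probability at most $Ce^{-cw}$.

Suppose that all three occur. Lemma A.1(ii) gives an upward crossing at $t_k^*+i$ with $|i|<m$. If $i>w$, the left walk from this crossing starts with the values $R_{i-l}-R_i$, $l=1,\dots,i$. They are below $\Lambda$ and the last one is negative, contradicting Lemma A.1(i). The case $i<-w$ is symmetric. A union bound over levels and true change-points gives
$$\limsup_{n\to\infty}\mathbb P\Big[\max_k\Delta(t_k^*)>w\Big]\le Ce^{-cw}.\tag{14}$$

*Step 3: conclusion.* Apply (13) with $w=w_n$ and $Q=w_n^2$, and use (14). With probability tending to one, every listed location is within distance $w_n^2$ of a true change-point, and every true change-point is listed. For large $n$ we have $I^*_{\min}>4w_n^2$, so the groups correspond one-to-one to the true change-points. If $K^*=0$, the list is empty. Hence $\mathbb P[\widetilde K=K^*]\to1$.

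On the same event, $\Delta(\widetilde t_k)\le\Delta(t_k^*)$ and $r(\widetilde t_k)=|\widetilde t_k-t_k^*|$. For fixed $w$ and $Q\ge2w$, (13) and (14) give
$$\limsup_{n\to\infty}\mathbb P\Big[\widetilde K=K^*,\ \max_k|\widetilde t_k-t_k^*|\ge Q\Big]\le Ce^{-cw}+C(w/Q)^{p-1}.$$
Letting first $Q\to\infty$ and then $w\to\infty$ completes the proof. ∎
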